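\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\title{Graph Sparsification by Edge-Connectivity,\\ Without Splitting-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fung and Harvey, and independently Hariharan and Panigrahi, showed that sampling edges in inverse proportion to their edge-connectivity, with an oversampling factor of $O(\log^2 n/\eps^2)$, preserves all cuts to within $1\pm\eps$ with high probability. We give a short, self-contained proof for arbitrary positive integer weights and $0<\eps\le 1$. The earlier proofs count small cuts by a random contraction algorithm combined with a splitting-off theorem. We count them by merging the two terminals that the fewest cuts separate, which needs only the triangle inequality. One Chernoff bound then finishes the proof. A separate entropy argument, given in an appendix, lowers the oversampling factor to $O(\log n/\eps^2)$.
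\end{abstract}

\section{Introduction}

A \emph{cut sparsifier} of an $n$-vertex graph is a reweighted subgraph in which each cut keeps its weight up to a factor $1\pm\eps$. Karger~\cite{KargerSkel} obtained sparsifiers by uniform sampling when the minimum cut is large. Bencz\'ur and Karger~\cite{BK} handled all graphs, with $O(n\log n/\eps^2)$ edges, by sampling according to a parameter called strength. They asked whether the more familiar edge-connectivity could take its place.

Fung and Harvey~\cite{FH} and Hariharan and Panigrahi~\cite{HP} showed that it can, at the price of one more logarithm. The two papers were later merged~\cite{FHHP}. The work in these proofs goes into two questions.
\begin{itemize}
\item In how many ways can a small cut intersect the highly connected edges?
\item When the weights are huge, why do the errors from the many scales of connectivity not accumulate?
\end{itemize}
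We give a simpler answer to each. The resulting proof is contained in Sections~\ref{sec:sampling} and~\ref{sec:counting} and quotes no result from the literature.

\subsection{Notation}

Throughout, $G=(V,E)$ is an undirected graph with $n\ge2$ vertices and positive edge weights $u$. We write $u(F)=\sum_{e\in F}u_e$, and likewise for other functions on edges. The cut $\delta(S)$ consists of the edges between $S$ and $V\setminus S$. A set \emph{separates} two vertices if it contains exactly one of them. The \emph{edge-connectivity} $k_{st}$ is the least value of $u(\delta(S))$ over sets $S$ separating $s$ and $t$, and $k_e=k_{st}$ for an edge $e=st$. We write $\lg$ for $\log_2$.

\subsection{Our results}

The sampling algorithm of~\cite{FH} takes integer weights $u_e$, estimates $\kappa_e\ge1$ and a number of rounds $\rho$.

\begin{quote}
\textbf{Sparsify.} Start with $w=0$. For each edge $e$, perform $\rho u_e$ trials, each of which adds $\kappa_e/\rho$ to $w_e$ with probability $1/\kappa_e$. All trials are independent. Return $E'=\{e:w_e>0\}$ with the weights $w$.
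\end{quote}

The following is the main theorem of Fung and Harvey~\cite[Theorem 1.1]{FH}, with explicit constants.

\begin{theorem}\label{thm:main}
Let $G$ be a simple graph with positive integer weights, and suppose that $1\le\kappa_e\le k_e$ for all $e$. Let $0<\eps\le1$ and $c\ge1$, and let $\rho\ge 48(c+5)\lg^2 n/\eps^2$ be an integer. Then each of the following holds with probability at least $1-n^{-c}$:
\begin{gather}
|w(\delta(S))-u(\delta(S))|\le\eps\,u(\delta(S))\qquad\text{for all }S\subseteq V,\label{eq:cuts}\\
|E'|\le 2\rho\sum_{e\in E}\frac{u_e}{\kappa_e}+c\ln n+1.\label{eq:size}
\end{gather}
\end{theorem}

The weights may be arbitrarily large, and the hypothesis $\eps\ge1/n$ of~\cite{FH} is not needed. Taking $\kappa_e=k_e$ gives $O(n\log^2n/\eps^2)$ edges (Section~\ref{sec:size}). The size bound is printed in~\cite{FH} with $k_e$ in place of $\kappa_e$. That is a misprint: the calculation there gives $\kappa_e$, and with $\kappa_e=1$ every edge of a complete graph is kept.

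\paragraph{Counting small cuts.}
The central step is a new proof of the cut-counting theorem of~\cite{FH,HP}. Those papers state it for real $\alpha\ge1$, but integers suffice for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:count}
Let $K>0$, and let $B$ be a set of edges with $k_e\ge K$ for all $e\in B$. For each positive integer $\alpha$, there are at most $n^{2\alpha}$ distinct sets $\delta(S)\cap B$ with $u(\delta(S))\le\alpha K$.
\end{theorem}

\paragraph{Fewer rounds.}
Hariharan and Panigrahi~\cite[\S1.1]{HP} conjectured that the extra logarithm can be removed. Appendix~\ref{app:log} confirms this by a different and somewhat longer argument, which plays no part in the proof of Theorem~\ref{thm:main}. We know of no earlier proof.

\begin{theorem}\label{thm:log}
Theorem~\ref{thm:main} remains true for every integer $\rho\ge8(c+33)\ln n/\eps^2$.
\end{theorem}

\subsection{Comparison to earlier proofs}

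\paragraph{Cut counting.}
Karger's contraction argument~\cite{KS} needs every vertex to have degree at least $K$, which can fail at vertices not incident to $B$. Fung and Harvey remove these vertices between contractions, using Mader's splitting-off theorem~\cite{Mader} to preserve connectivity. The most elementary earlier proof known to us is that of Hariharan and Panigrahi. It runs the same algorithm and proves the required case of Mader's theorem by uncrossing tight cuts in an Eulerian multigraph.

We leave the low-degree vertices in place. We look at the whole family of cuts being counted and merge the two endpoints of $B$ that it separates least often, whether or not they are adjacent. This dispenses with splitting-off, uncrossing, the Eulerian reduction and the random algorithm.

\paragraph{Large weights.}
Fung and Harvey use three kinds of bad event, and control the low scales by estimating the inverse of $(1+x)\ln(1+x)-x$. The framework of~\cite{HP,FHHP} uses a sequence of auxiliary subgraphs with connectivity and overlap conditions. We use one kind of bad event and the fact that a graph has at most $2^n$ cuts, which turns the low scales into a geometric series.

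\paragraph{Borrowed ideas.}
Grouping edges by connectivity and taking a union bound over their intersections with cuts is the plan of~\cite{FH,HP}. The recurrence in Section~\ref{sec:merge} is Karger's. The ball-packing inequality inside Lemma~\ref{lem:close} is also not new. A version appears in~\cite[Lemma 5.6]{NMC}, where it extends an argument of Goemans and Ramakrishnan~\cite{GR} and serves to exclude configurations of near-minimum cuts. Chazelle and Welzl~\cite{CW} pack balls to find a rarely separated pair when building spanning trees of low crossing number. The step we believe to be new is to use such a pair as the contraction in the proof of Theorem~\ref{thm:count}.

\section{Analysis of independent sampling}\label{sec:sampling}

Here we deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:count}. We use the Chernoff bound in the following standard form.

\begin{lemma}\label{lem:chernoff}
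Let $X$ be a sum of independent random variables with values in $[0,M]$, and let $\mu=\Ex X$. For $0<\eta\le1$ and $t\ge0$,
\[
\Pr\big[\,|X-\mu|>\eta\mu+Mt/\eta\,\big]\le2e^{-t}.
\]
\end{lemma}

\begin{proof}
Let $\sigma=\pm1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $e^{\sigma\eta y}\le1+(\sigma\eta+\eta^2)y$ for $y\in[0,1]$. Apply this to each summand divided by $M$, take expectations and multiply:
\begin{equation}\label{eq:mgf}
\Ex e^{\sigma\eta X/M}\le e^{(\sigma\eta+\eta^2)\mu/M}.
\end{equation}
Markov's inequality, once for each sign, gives the lemma.
\end{proof}

\subsection{The bad events}

For integers $i\ge0$, let $E_i=\{e:2^i\le k_e<2^{i+1}\}$. At most $n^2/2$ of these sets are non-empty. For a non-empty cut $C$, put
\[
\alpha_i(C)=\min\big\{\lceil u(C)/2^i\rceil,\ n\big\}.
\]
For $\alpha=1,\dots,n$, let $\cF_{i,\alpha}$ be the family of sets $C\cap E_i$ with $\alpha_i(C)=\alpha$. Then $|\cF_{i,\alpha}|\le n^{2\alpha}$. For $\alpha<n$ this is Theorem~\ref{thm:count} with $B=E_i$ and $K=2^i$. For $\alpha=n$ it holds because there are at most $2^n$ cuts.

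The bad event for $i$, $\alpha$ and $F\in\cF_{i,\alpha}$ is
\[
|w(F)-u(F)|>\frac\eps2\,u(F)+\frac{\eps}{12\lg n}\,\alpha2^i .
\]
The variable $w(F)$ has mean $u(F)$ and is a sum of independent terms in $[0,M]$, where $M=2^{i+1}/\rho$. Take $\eta=\eps/2$ and $t=(c+5)\alpha\ln n$ in Lemma~\ref{lem:chernoff}. Our choice of $\rho$ gives $Mt/\eta\le\eps\alpha2^i/(12\lg n)$, so the bad event has probability at most $2n^{-(c+5)\alpha}$. Hence the probability that any bad event occurs is at most
\[
\frac{n^2}{2}\sum_{\alpha=1}^n n^{2\alpha}\cdot2n^{-(c+5)\alpha}\le n^{-c}.
\]

\subsection{Preserving every cut}

Suppose that no bad event occurs, and let $C$ be a cut of weight $\Lambda>0$. Each $e\in C$ has $k_e\le\Lambda$, so $C$ meets $E_i$ only if $2^i\le\Lambda$. For these $i$ we have $\alpha_i(C)2^i\le\min\{n2^i,2\Lambda\}$, and so
\[
\sum_{i:\,2^i\le\Lambda}\alpha_i(C)2^i
\le\sum_{i:\,2^i\le\Lambda/n}n2^i+\sum_{i:\,\Lambda/n<2^i\le\Lambda}2\Lambda
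\le2\Lambda+2\Lambda(1+\lg n)\le6\Lambda\lg n .
\]
Adding the errors of the sets $C\cap E_i$ gives
\[
|w(C)-u(C)|\le\frac\eps2\,\Lambda+\frac{\eps}{12\lg n}\cdot6\Lambda\lg n=\eps\Lambda .
\]
This proves~\eqref{eq:cuts}.

\subsection{The number of edges}\label{sec:size}

The number of successful trials is at least $|E'|$ and has mean $\rho\sum_eu_e/\kappa_e$. Lemma~\ref{lem:chernoff} with $M=\eta=1$ and $t=c\ln n+1$ gives~\eqref{eq:size}, and Theorem~\ref{thm:main} follows.

For the case $\kappa_e=k_e$, we recall why $\sum_eu_e/k_e\le n-1$ (cf.~\cite{BK}). The edges of a minimum cut of a non-trivial component contribute exactly $1$ to this sum. Deleting them increases the number of components and does not decrease any other term. After at most $n-1$ such deletions no edge is left.

\section{The cut-counting theorem}\label{sec:counting}

It remains to prove Theorem~\ref{thm:count}. Parallel edges are allowed in this section. Call a vertex a \emph{terminal} if it is an endpoint of an edge of $B$.

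For any $f:V\to\mathbb R$ and distinct vertices $s,t$,
\begin{equation}\label{eq:coarea}
k_{st}\,|f(s)-f(t)|\le\sum_{xy\in E}u_{xy}\,|f(x)-f(y)|.
\end{equation}
Indeed, the right side equals $\int u(\delta(\{v:f(v)>\theta\}))\,d\theta$, and the integrand is at least $k_{st}$ when $\theta$ lies strictly between $f(s)$ and $f(t)$.

\subsection{Finding a close pair}

\begin{lemma}\label{lem:close}
In the setting of Theorem~\ref{thm:count}, suppose that there are $r\ge2$ terminals. Let $S_1,\dots,S_N\subseteq V$ satisfy $u(\delta(S_j))\le\alpha K$. Then some two distinct terminals are separated by at most $2\alpha N/r$ of these sets.
\end{lemma}

\begin{proof}
Let $d(x,y)$ be the number of sets $S_j$ that separate $x$ and $y$. This function satisfies the triangle inequality. Let $2R$ be its least value on a pair of distinct terminals. For each terminal $t$, define
\[
f_t(v)=\max\{0,\ R-d(t,v)\}.
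\]
At any vertex, at most one of these functions is positive. We claim that, for all vertices $x,y$,
\begin{equation}\label{eq:packing}
\sum_t|f_t(x)-f_t(y)|\le d(x,y).
\end{equation}
If at most one term is non-zero, this follows from the triangle inequality. Otherwise $f_s(x)>0$ and $f_t(y)>0$ for two distinct terminals $s,t$. The sum is then $2R-d(s,x)-d(y,t)$, which is at most $d(x,y)$ because $2R\le d(s,t)$.

Each terminal $t$ lies on an edge $tt'\in B$, for which $k_{tt'}\ge K$, $f_t(t)=R$ and $f_t(t')=0$. Apply~\eqref{eq:coarea} to each $f_t$, add the results, and use~\eqref{eq:packing}:
\[
rKR\le\sum_{xy\in E}u_{xy}\,d(x,y)=\sum_{j=1}^Nu(\delta(S_j))\le N\alpha K .
\]
Thus $2R\le2\alpha N/r$.
\end{proof}

\subsection{Merging the pair}\label{sec:merge}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Put $a=2\alpha$. Let $N$ be the number of sets $\delta(S)\cap B$ being counted, and choose representatives $S_1,\dots,S_N$ with $u(\delta(S_j))\le\alpha K$. We show by induction on $r\ge a$ that any instance with at most $r$ terminals has
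\[
N\le2^{a-1}\binom ra .
\]
The case $r=a$ holds because $\delta(S)\cap B$ is determined by the unordered bipartition that $S$ induces on the terminals.

Let $r>a$. We may assume that there are exactly $r$ terminals. Merge the two given by Lemma~\ref{lem:close}, and delete any loops from $E$ and $B$. At most $r-1$ terminals remain. The cuts of the new graph are exactly the old cuts $\delta(S)$ for which $S$ does not separate the merged pair. So the remaining edges of $B$ still have connectivity at least $K$, and at least $(1-a/r)N$ of the cuts $\delta(S_j)$ survive unchanged. By induction,
\[
\Big(1-\frac ar\Big)N\le2^{a-1}\binom{r-1}a=\Big(1-\frac ar\Big)2^{a-1}\binom ra ,
\]
which completes the inductive step.

If $n\ge a$, take $r=n$ and use $2^{a-1}\le a!$ to get $N\le n^a$. If $n<a$, take $r=a$ to get $N\le2^{a-1}\le n^a$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

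\appendix

\section{Removing a logarithmic factor}\label{app:log}

This appendix proves Theorem~\ref{thm:log}. Section~\ref{sec:sampling} pays $O(\Lambda\log n)$ at each of about $\lg n$ scales. With entropy in place of counting, we can pay this amount once for all scales together. Bounding the error of a selected variable by the entropy of the selection is a method of Russo and Zou~\cite{RZ}; see~\cite{AAV} for a multi-scale version.

Entropy $H$ and mutual information $I$ use natural logarithms. We set $k_{xx}=\infty$, and note that $k_{xz}\ge\min\{k_{xy},k_{yz}\}$.

Fix $\Lambda>0$. List the edges with $k_e\le\Lambda$ as $e_1,\dots,e_m$ in order of non-increasing connectivity. Put $\lambda_j=k_{e_j}$ and $\lambda_{m+1}=0$. We have $m\le n^2/2$, and a cut of weight at most $\Lambda$ contains only listed edges.

\begin{lemma}\label{lem:entropy}
Let $S$ be a random subset of $V$ that always satisfies $u(\delta(S))\le\Lambda$, and let $F_j=\delta(S)\cap\{e_1,\dots,e_j\}$. Then
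\[
\sum_{j=1}^m(\lambda_j-\lambda_{j+1})H(F_j)\le29\Lambda\ln n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
The proof of~\eqref{eq:size} is valid for every $\rho$, so we need only prove~\eqref{eq:cuts}. Fix $\Lambda$ and a sign $\sigma$. Let $\eta=\eps/2$ and
\[
\xi_e=\frac{\eta\rho}{k_e}\big(\sigma(w_e-u_e)-\eta u_e\big).
\]
By~\eqref{eq:mgf} with $M=k_e/\rho$, and independence, $\Ex\exp(\xi(F))\le1$ for every fixed $F\subseteq E$.

Let $\cB$ be the event that some cut $C=\delta(S)$ has $\Lambda/2<u(C)\le\Lambda$ and $\sigma(w(C)-u(C))>\eps u(C)$. Suppose that $p=\Pr[\cB]>0$. Condition on $\cB$, and let $S$ be the first such set in a fixed order. Let $P_j$ be the conditional distribution of $F_j$, and $H(F_j)$ its entropy. Then
\[
\Ex\big[P_j(F_j)\exp(\xi(F_j))\mid\cB\big]\le\frac1p\sum_FP_j(F)\,\Ex\exp(\xi(F))\le\frac1p .
\]
By Jensen's inequality, $\Ex[\xi(F_j)\mid\cB]\le H(F_j)+\ln(1/p)$. On the other hand, on $\cB$,
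\[
\sum_j(\lambda_j-\lambda_{j+1})\,\xi(F_j)=\sum_{e\in\delta(S)}k_e\xi_e>\eta^2\rho\,u(\delta(S))>\frac{\eps^2\rho\Lambda}8 .
\]
Since $\lambda_1\le\Lambda$, Lemma~\ref{lem:entropy} now gives $\eps^2\rho/8\le29\ln n+\ln(1/p)$. Thus $p\le n^{-c-4}$.

If $e$ is the heaviest edge of a non-empty cut, then the weight of the cut lies in $(\Lambda/2,\Lambda]$ for some $\Lambda=2^iu_e$ with $i$ an integer in $[0,2\lg n]$. So a union bound over at most $n^2(1+2\lg n)\le n^4$ pairs $(\Lambda,\sigma)$ proves~\eqref{eq:cuts}.
\end{proof}

The proof also covers the scheme of~\cite{HP}, which keeps each unit copy of $e$ with probability $\min\{1,\rho/k_e\}$ and weights it by the reciprocal. There $w_e$ is either the constant $u_e$ or a sum of independent terms in $[0,k_e/\rho]$, so again $\Ex\exp(\xi_e)\le1$.

\subsection{Two claims}

Let $S$ be a random subset of $V$, and let $X_v$ be the indicator of $v\in S$. For a random variable $Z$, define the potential
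\[
\Phi(Z)=\sum_{xy\in E}u_{xy}\big(H(X_x\mid X_y,Z)+H(X_y\mid X_x,Z)\big),
\]
and write $\Phi_0$ for its value when $Z$ is constant. The potential is non-negative, and revealing more information cannot increase it. Its decrease pays for revealing any vertex that is well connected to a known vertex.

\begin{claim}\label{clm:drop}
If $X_s$ is constant and $k_{sv}\ge K$, then $K\,H(X_v)\le\Phi_0-\Phi(X_v)$.
\end{claim}

\begin{proof}
The case $v=s$ is trivial. Otherwise let $f(x)=I(X_x;X_v)$, so that $f(s)=0$ and $f(v)=H(X_v)$. By the chain rule,
\[
f(x)-f(y)\le I(X_x;X_v\mid X_y)=H(X_x\mid X_y)-H(X_x\mid X_y,X_v).
\]
The same holds with $x$ and $y$ exchanged, and both bounds are non-negative. Hence $\sum_{xy\in E}u_{xy}|f(x)-f(y)|\le\Phi_0-\Phi(X_v)$, and~\eqref{eq:coarea} gives the claim.
\end{proof}

The second claim limits the cost of the vertices that cannot be paid for in this way. Fix an endpoint $x_e$ of each edge $e$.

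\begin{claim}\label{clm:roots}
Let $D\subseteq\delta(S)$, and suppose that $k_{x_ex_f}<\frac14\min\{k_e,k_f\}$ for all distinct $e,f\in D$. Then $k(D)\le2u(\delta(S))$.
\end{claim}

\begin{proof}
Assume that $D\ne\emptyset$. We first construct a partition $(V_e)_{e\in D}$ of $V$, with both ends of $e$ in $V_e$, whose crossing edges weigh at most $\frac14(k(D)-\max_{e\in D}k_e)$.

This is trivial if $|D|=1$. Otherwise let $f\in D$ have the least connectivity. Choose $U$ with $u(\delta(U))<k_f/4$ that separates $x_f$ from some other $x_e$, $e\in D$. No edge of $D$ lies in $\delta(U)$, so $D$ splits into a non-empty set $D_1$ inside $U$ and a non-empty set $D_2$ outside it. Take the partitions for $D_1$ and $D_2$ given by induction, and restrict them to $U$ and $V\setminus U$ respectively. The crossing weight is at most
\[
\tfrac14\Big(k(D)-\max_{e\in D_1}k_e-\max_{e\in D_2}k_e+k_f\Big)\le\tfrac14\Big(k(D)-\max_{e\in D}k_e\Big).
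\]

Now $S\cap V_e$ separates the ends of $e$. Each edge of $\delta(S\cap V_e)$ either leaves $V_e$ or is an edge of $\delta(S)$ inside $V_e$. Summing over $e\in D$ gives $k(D)\le u(\delta(S))+2\cdot\frac14k(D)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}

The binary entropy function satisfies
\[
h(q)\le q\ln(1/q)+q\le2q\ln n+n^{-2},
\]
where the second step is $\ln z\le z-1$ at $z=1/(n^2q)$. For an edge $e=xy$, both $H(X_x\mid X_y)$ and $H(X_y\mid X_x)$ are at most $h(\Pr[e\in\delta(S)])$, which vanishes if $u_e>\Lambda$. Summing over the edges with $u_e\le\Lambda$ gives
\[
\Phi_0\le4\Lambda\ln n+\Lambda .
\]

We reveal variables $Z_1,\dots,Z_m$ in turn while building a set $D\subseteq\delta(S)$, initially empty. At step $j$, write $e_j=xy$ with $x=x_{e_j}$.
\begin{enumerate}
\item[(a)] If some $f\in D$ has $k_{x_fx}\ge\lambda_j/4$, let $Z_j=(X_x,X_y)$.
\item[(b)] Otherwise let $Z_j=X_x-X_y$, and add $e_j$ to $D$ if $Z_j\ne0$.
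\end{enumerate}
The history $Z_{<j}$ determines the current set $D$, the bits $X_{x_f}$ for $f\in D$, and which case applies at step $j$. The final set $D$ satisfies the hypothesis of Claim~\ref{clm:roots}, because the $\lambda_j$ are non-increasing.

Condition on a value of $Z_{<j}$. In case (a) we also have $k_{x_fy}\ge\lambda_j/4$. Apply Claim~\ref{clm:drop} with $s=x_f$, first to $x$ and then, given $X_x$, to $y$. This shows that $\lambda_jH(Z_j)$ is at most four times the decrease in potential caused by revealing $Z_j$. In case (b), let $q$ be the conditional probability that $e_j$ joins $D$. Then $H(Z_j)\le h(q)+q\ln2\le3q\ln n+n^{-2}$.

Both bounds are non-negative for every history, so we may add them and average:
\[
\lambda_jH(Z_j\mid Z_{<j})\le4\big(\Phi(Z_{<j})-\Phi(Z_{\le j})\big)+3\lambda_j\Pr[e_j\in D]\ln n+\Lambda n^{-2}.
\]
Summing over $j$ and using Claim~\ref{clm:roots},
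\[
\sum_j\lambda_jH(Z_j\mid Z_{<j})\le4\Phi_0+6\Lambda\ln n+\Lambda/2\le22\Lambda\ln n+\tfrac92\Lambda\le29\Lambda\ln n .
\]
By the chain rule, the left side equals $\sum_j(\lambda_j-\lambda_{j+1})H(Z_{\le j})$. Since $Z_{\le j}$ determines $F_j$, we have $H(F_j)\le H(Z_{\le j})$, and the lemma follows. \qed

\end{document}
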